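# Finite-length Trajectories of Kernel Learning with Ramp Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the trajectory of PA-RAMP, the passive aggressive algorithm for the ramp loss with truncation point $s$. We show that for $s>-1$ and any normalized kernel, the total length of the trajectory is bounded in terms of $s$ and the number $n$ of distinct inputs alone. The bound involves no margin or condition number, and both the labels and the order of presentation may be adversarial. We also determine the worst-case length: it is $\exp\exp(n^{2+o(1)})$. The restriction on $s$ is exact, since for $s\le-1$ six points can keep the algorithm from converging. Finally, for kernels of finite rank and random inputs, we prove under a mild condition that the number of support vectors is sublinear under arbitrary label noise.

## 1 Introduction

Online classifiers such as the perceptron and the passive aggressive algorithm [9] correct one violated constraint at a time. Their classical guarantees depend on the margin, and on inseparable data the corrections never stop. Convex batch methods pay for noise as well, since their number of support vectors grows linearly with the sample size [15].

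The ramp loss addresses this by giving up on badly misclassified examples [8]. Chen, Liang and Jian [7] combined it with the passive aggressive update and called the result PA-RAMP. They observed that its number of support vectors changes little when labels are flipped. Their theory covers the exact empirical risk minimizer, and the algorithm is presented as a heuristic. It is natural to ask how far this algorithm can move when its inputs recur, as they do in multi-pass training. Each update is a projection onto a hyperplane, but two obstacles prevent the theory of projection methods from answering the question:

- First, for inconsistent constraints that theory gives only boundedness. This is the content of the perceptron cycling theorem [6], its quantitative form [2], and the corresponding theorems on projections [1, 12, 3]. Finite length is known when the constraints have a common point [10, 4].
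- Second, these bounds depend on the geometry of the data, through angles or spanned volumes [2, 10, 16]. The closest estimate we know that is free of geometry is due to Kirchheim, Kopecká and Müller [11]. It controls the diameter of an orbit of projections onto lines, assuming that the squared steps have a small sum.

In this paper we show that truncation removes both obstacles, and we determine the size of the resulting bound. Section 2 fixes notation. Section 3 gives upper and lower bounds on the length that agree up to logarithmic factors in the top exponent. Section 4 treats convergence and sparsity, and Section 5 works out three small examples. The proofs are in the Appendix.

## 2 Preliminaries

Let $\mathcal K$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H_{\mathcal K}$. We assume throughout that $\mathcal K$ is normalized, meaning $\mathcal K(x,x)=1$. This holds for the Gaussian kernel and for the linear kernel on unit vectors. The ramp loss is
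$$\phi_s(u)=\min\{\max\{1-u,0\},\,1-s\}.$$
We take $s<0$, because for $s=0$ the algorithm never leaves its starting point.

A *stream* is a finite or infinite sequence of examples $(X_t,Y_t)$ with $Y_t\in\{-1,+1\}$. Write $z_t=Y_t\mathcal K(X_t,\cdot)$, which is a unit vector. PA-RAMP starts from $f_0=0$ and computes
$$u_t=\langle f_{t-1},z_t\rangle,\qquad \alpha_t=(1-u_t)\,\mathbb I[s<u_t<1],\qquad f_t=f_{t-1}+\alpha_tz_t. \tag{1}$$
We call $u_t$ the margin. Round $t$ is an *update* if $\alpha_t>0$. In that case $X_t$ is stored as a support vector and $\langle f_t,z_t\rangle=1$.

The length of the trajectory up to time $T$ is $A_T=\sum_{t\le T}\alpha_t$. This is also the sum of the absolute values of the stored coefficients. Expanding (1) gives
$$\|f_t\|^2-\|f_{t-1}\|^2=\alpha_t(1+u_t)\ge\theta\alpha_t,\qquad \theta:=1+s. \tag{2}$$
Hence for $s>-1$ the norm never decreases, $\|f_t\|\ge1$ for $t\ge1$, and $A_t\le\|f_t\|^2/\theta$.

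## 3 Main theoretical results

We measure the worst case when only the number of inputs is known.

**Definition 1** (Worst-case length). *$B_s(n)$ is the supremum of $\sum_t\alpha_t$ over all normalized kernels and all streams with at most $n$ distinct inputs.*

An input may recur arbitrarily often, with different labels at different times. Without truncation this supremum is infinite already for $n=1$. With truncation it is finite for every $n$.

**Theorem 1.** *There is an absolute constant $C$ such that, for $-1<s<0$ and $n\ge2$,*
$$B_s(n)\le\left(\frac{2}{1+s}\right)^{\exp(Cn^2\log n)}.$$

The proof has two parts. The norm can pass a large value $R$ only if some principal minor of the kernel matrix lies between $R^{-8}$ and $R^{-1}$. On the other hand, the minors are polynomials in fewer than $n^2$ variables, so they cannot occupy too many such ranges.

One might expect the true value to be far smaller, since there are only $2^n$ subsets of the inputs. In fact the exponent $n^2$ is correct.

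**Theorem 2.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and all $s<0$,*
$$B_s(n)\ge\exp\exp\left(\frac{c\,n^2}{\log^3n}\right).$$
*The bound is attained with the linear kernel, by a finite stream that does not depend on $s$ and has $\alpha_t\in[0.09,1]$ in every round.*

Thus, for each fixed $s\in(-1,0)$,
$$\log\log B_s(n)=n^{2+o(1)}.$$
The same formula holds for the largest possible number of updates of size at least $0.09$.

## 4 Optimization

PA-RAMP is intended to minimize the empirical ramp risk $\hat R_{\phi_s}$, the average of $\phi_s(Yf(X))$ over a training set. The next theorem says when repeated passes converge and describes the limit.

**Theorem 3.** *PA-RAMP converges for every normalized kernel and every stream with finitely many distinct inputs if and only if $s>-1$. In that case, suppose the stream presents each example of a finite training set infinitely often. Then no training margin of the limit $f_\infty$ lies in $(s,1)$. If none equals $s$, then $f_\infty$ is a local minimizer of $\hat R_{\phi_s}$ on $\mathcal H_{\mathcal K}$.*

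The symmetric ramp $s=-1$, which belongs to the tuning grid of [7], is therefore on the wrong side of the threshold. Convergence for $s>-1$, without a uniform bound, also follows from (2) and the boundedness theorem of [1].

Our estimates also apply when inputs do not recur.

**Theorem 4.** *Let $-1<s<0$, let $\mathcal H_{\mathcal K}$ be finite-dimensional, and let $X_1,X_2,\dots$ be i.i.d. with any distribution.*

*(a) Almost surely, $A_T=o(T)$ uniformly over all label sequences.*

*(b) Suppose that $\mathbb P[f(X_1)=1]=0$ for every $f\in\mathcal H_{\mathcal K}$, and that each $X_t$ is independent of all earlier inputs and labels. Then almost surely the number of support vectors after $T$ rounds is $o(T)$.*

By comparison, an algorithm that updates on every mistake stores linearly many support vectors under any fixed rate of random label flips. For kernels of finite rank, Theorem 4 gives a rigorous counterpart to the stability reported in [7].

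## 5 Examples

**Example 1 (two points).** Alternate two examples with opposite labels and kernel value $k\in(0,1)$. If $-k\le s$, the second example is ignored. Otherwise $\alpha_1=1$ and $\alpha_t=(1+k)k^{t-2}$ for $t\ge2$, so the length is $2/(1-k)$. Letting $k\to1$ shows that $B_s(2)=\infty$ for $s\le-1$, even with the Gaussian kernel.

**Example 2 (a limit cycle).** Let $s\le-1$ and $z_t=(\cos\frac{t\pi}3,\sin\frac{t\pi}3)$. Let $z_t^\perp$ be $z_t$ rotated by $\pi/2$. Induction gives
$$f_t=z_t-\sqrt3\,(1-2^{1-t})\,z_t^\perp,\qquad u_{t+1}=-1+3\cdot2^{-t}.$$
Every round is an update and $\alpha_t\to2$. So cyclic passes over these six points do not converge.

**Example 3 (exponential growth in every order).** Let $0<1+s<\kappa<1$, and let $e,b_1,\dots,b_m$ be orthonormal. Present each of the vectors
$$e,\qquad z_i^\pm=\kappa^ie\pm\sqrt{1-\kappa^{2i}}\,b_i\quad(1\le i\le m)$$
infinitely often, in any order. The margins of $z_i^\pm$ have the form $\kappa^ia\pm\mu_i$, where $a=\langle f,e\rangle\ge0$. An update on $z_i^\pm$ increases $\pm\mu_i$ to $1-\kappa^ia\le1$, so $|\mu_i|\le1$ at all times.

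In the limit no margin lies in $(s,1)$, by Theorem 3, so $a\ge1$. If $\kappa^{i-1}a\ge1$, then both margins of pair $i$ are at least $\kappa-1>s$. Both are then at least $1$, and averaging gives $\kappa^ia\ge1$. Hence $\|f_\infty\|\ge\kappa^{-m}$.

## 6 Conclusion

Truncating the loss above $-1$ bounds the total movement of the passive aggressive algorithm by a function of the number of inputs, and that function is $\exp\exp(n^{2+o(1)})$. Our lower bound uses the linear kernel, a designed order, and data of very high precision. We have not determined the worst case for cyclic order or for the Gaussian kernel, although Theorem 1 covers both. Whether Theorem 4 extends to the Gaussian kernel is also open.

## Appendix

### Proof of Theorem 1

Write $\Delta(y_1,\dots,y_r)$ for the Gram determinant of $y_1,\dots,y_r$, with value $1$ for the empty list. Bounds through spanned volumes go back to [2]. The following one allows nearly dependent vectors to be treated as dependent.

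**Lemma 1.** *Let $-1<s<0$ and $0\le t_0<t$, and let $\varepsilon\ge0$ satisfy $2\varepsilon A_t\|f_t\|\le1$. Scan the updates in $(t_0,t]$ backwards. Select the update vector whenever its distance from the span of those already selected exceeds $\varepsilon$. If $y_1,\dots,y_r$ are selected and $P$ is the orthogonal projection onto their span, then*
$$\|Pf_t\|+2\le\frac{2\cdot3^r}{\sqrt{\Delta(y_1,\dots,y_r)}}.$$

*Proof.* Let $y_i$ be selected at time $t_i$, and let $P_i$ project onto the span of $y_1,\dots,y_i$. Put
$$Q_i=I-P_i,\qquad D_i=\|P_if_t\|,\qquad h_i=\|Q_{i-1}y_i\|\le1,\qquad \nu_i=Q_{i-1}y_i/h_i.$$
Every update vector $z$ in $(t_i,t]$ has $\|Q_{i-1}z\|\le\varepsilon$. Therefore
$$\|Q_{i-1}(f_t-f_{t_i})\|\le\varepsilon A_t\le1. \tag{3}$$
Since $\|f_{t_i}\|\le\|f_t\|$, it follows that
$$\|P_{i-1}f_{t_i}\|^2\le D_{i-1}^2+\|Q_{i-1}f_t\|^2-\|Q_{i-1}f_{t_i}\|^2\le D_{i-1}^2+2\varepsilon A_t\|f_t\|\le(D_{i-1}+1)^2.$$
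Now $1=\langle f_{t_i},y_i\rangle=\langle P_{i-1}f_{t_i},y_i\rangle+h_i\langle f_{t_i},\nu_i\rangle$. Together with (3), this gives $|\langle f_t,\nu_i\rangle|\le(D_{i-1}+2)/h_i+1$. Hence
$$D_i+2\le D_{i-1}+2+|\langle f_t,\nu_i\rangle|\le3(D_{i-1}+2)/h_i.$$
The lemma follows because $D_0=0$ and $\prod_ih_i^2=\Delta(y_1,\dots,y_r)$. ∎

**Lemma 2.** *Suppose the stream has at most $n$ distinct inputs and $R=\|f_t\|\ge R_0:=4\cdot9^n/\theta^2$. Then the kernel matrix of these inputs has a principal minor in $(R^{-8},R^{-1}]$.*

*Proof.* Apply Lemma 1 with $t_0=0$ and $\varepsilon=\theta/(2R^3)$, which is allowed because $A_t\le R^2/\theta$. The selected vectors are linearly independent, so they come from distinct inputs and $r\le n$. Signs do not affect Gram determinants, so each $\Delta_i=\Delta(y_1,\dots,y_i)$ is a principal minor of the kernel matrix.

Every update vector is within $\varepsilon$ of the range of $P$, so $R\le\|Pf_t\|+1$. Thus $\Delta_r\le4\cdot9^n/R^2\le R^{-1}$. Also $\Delta_0=1$ and $\Delta_i/\Delta_{i-1}>\varepsilon^2\ge R^{-7}$. The first $\Delta_i$ that is at most $R^{-1}$ therefore exceeds $R^{-8}$. ∎

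The next argument compares a number of products with the dimension of a space of polynomials, an idea familiar from algebraic complexity [14].

**Lemma 3.** *Let a real symmetric matrix of order at most $n$, where $n\ge2$, have unit diagonal. Suppose it has principal minors $\delta_1,\dots,\delta_N$ with $0<\delta_1\le\frac12$ and $0<\delta_{i+1}\le\delta_i^2$. Then $N=O(n^2\log n)$.*

*Proof.* By induction, $\delta_i\le\frac12\delta_1\cdots\delta_{i-1}$. List the $2^N$ products $\prod_{i\in I}\delta_i$ in increasing order of $\sum_{i\in I}2^i$. Each is at most half of its predecessor, so their $2^{2^N}$ subset sums are distinct.

Each minor is an integer polynomial in at most $q=\binom n2$ off-diagonal entries. It has degree at most $2$ in each entry, and the absolute values of its coefficients sum to at most $n!$. Each subset sum is therefore the value of an integer polynomial of degree at most $2N$ in each variable, with coefficients bounded by $(1+n!)^N$. Distinct values require distinct polynomials, so
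$$2^{2^N}\le\bigl(2(1+n!)^N+1\bigr)^{(2N+1)^q}.$$
Taking logarithms twice gives $N\le(q+1)\log_2(2N+1)+O(\log n)$, which implies the claim. ∎

To finish, put $R_i=R_0^{32^i}$ and suppose that some iterate has norm at least $R_N$. For $1\le i\le N$, the first iterate of norm at least $R_i$ has norm at most $R_i+2\le R_i^2$. Lemma 2 then gives a minor $\delta_i\in(R_i^{-16},R_i^{-1}]$. These minors satisfy $\delta_{i+1}\le R_i^{-32}<\delta_i^2$, so $N=O(n^2\log n)$ by Lemma 3.

Consequently $\sup_t\|f_t\|\le R_0^{\exp(O(n^2\log n))}$. Since $R_0\le(2/\theta)^{4n+2}$ and $A_t\le\|f_t\|^2/\theta$, the theorem follows. ∎

### Proof of Theorem 2

We first reduce the problem to a continuous game. We then construct a long play of that game, divided into epochs. Finally we merge the vectors used in different epochs, which reduces their number roughly to its square root.

#### Step 1: a continuous game

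Take finitely many vectors in a Euclidean space, some called *rods* and the others *batteries*. The *value* of a vector $v$ at a point $w$ is $\langle w,v\rangle$. A *move* has the form
$$w\ \longmapsto\ w+\sum_p\tau_pp+D\beta,\qquad \sum_p|\tau_p|\le D, \tag{4}$$
where $p$ runs over the rods and $\beta$ is a battery. At both ends of the move, $\beta$ must have value in $[9,11]$, and every rod with $\tau_p\ne0$ must have value in $[-1,1]$. We call $\sum_p|\tau_p|$ the *cost*.

**Lemma 4.** *Suppose there are $m$ rods and batteries in total, and finitely many moves lead from $w$ to $w'$. Suppose that $w$ and all rods and batteries have norm at most $U$, where $U\ge2$. Then there is a finite stream on $O(m+\log U)$ unit vectors for which linear PA-RAMP has all margins in $[0,0.91]$ and ends with $\|f\|\ge\|w'\|$.*

*Proof.* Adjoin an orthogonal unit vector $a$ and translate the path by $5a$. Consider the vectors $a$, $a\pm p$ and $\beta-a$. The displacement in (4) equals
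$$\sum_p|\tau_p|\bigl(a+\operatorname{sign}(\tau_p)p\bigr)+\Bigl(D-\sum_p|\tau_p|\Bigr)a+D(\beta-a).$$
This is a nonnegative combination of vectors whose values lie in $[4,6]$ along the whole segment. Multiply the path by $\Lambda=3(2m+1)(U+1)$ and these vectors by $0.15/\Lambda$. The values now lie in $[0.6,0.9]$, and the norms of the vectors sum to at most $1/20$.

Let $e$ be the unit vector pointing to the start of the path. Prepend the straight segment from $36e$ to that start. With $r_i=36(3/2)^i$, the vector $0.6e/r_i$ has value in $[0.6,0.9]$ between $r_ie$ and $r_{i+1}e$. So the new segment needs $O(\log(mU))$ further vectors, whose norms sum to at most $1/20$.

We now have a set $\mathcal V$ with $\sum_{v\in\mathcal V}\|v\|\le0.1$ and a polygonal path
$$\pi(r)=36e+\sum_{v\in\mathcal V}q_v(r)\,v.$$
Each $q_v$ is continuous, nondecreasing and initially zero. It increases only on segments where $v$ has value in $[0.6,0.9]$.

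All labels in the stream are $+1$. Adding dimensions as needed, begin with $36^2$ orthonormal vectors whose sum is $36e$. Each has margin $0$, and afterwards $f=36e$. The remaining inputs are
$$z_v^\pm=v\pm\sqrt{1-\|v\|^2}\;b\qquad(v\in\mathcal V),$$
where $b$ is a further orthogonal unit vector. The iterate then has the form $f=\bar f+\mu b$ with $\bar f=36e+\sum_vc_vv$. As $r$ increases, we maintain
$$0\le q_v(r)-c_v\le1\quad\text{for all }v,\qquad|\mu|\le\tfrac12. \tag{5}$$
In particular $\|\bar f-\pi(r)\|\le0.1$.

Whenever $q_v(r)-c_v$ reaches $1$, present $z_v^\pm$ with the sign for which $\pm\mu\le0$, handling ties one at a time. At that moment $\langle\pi(r),v\rangle\in[0.6,0.9]$, so $\langle\bar f,v\rangle\in[0.59,0.91]$. The margin thus lies in $[0.09,0.91]$, and $c_v$ increases by an amount in the same interval. This preserves the first part of (5), so $\langle\bar f,v\rangle\in[0.59,0.91]$ still holds. The new margin is $1$, which forces $|\mu|\le0.41/0.99<\frac12$.

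Each $q_v$ is bounded, so the path ends after finitely many updates. At that point $\|f\|\ge\Lambda\|w'+5a\|-0.1\ge\|w'\|$. ∎

#### Step 2: composing gears

Fix a large integer $\ell$ and set
$$M=2^{\ell-1},\qquad L=20\cdot9^\ell,\qquad\lambda=1+\frac1{100L},\qquad N=2\bigl\lceil\sqrt{M\ell}\,\bigr\rceil.$$
The *gears* are the numbers $\gamma_0=1$ and $\gamma_k=\lambda^{2^{k-1}}$ for $1\le k\le M$. By binary expansion, every $\lambda^m$ with integer $0\le m<2^M$ is a product of exactly $M$ gears.

The game is played in a space whose orthonormal basis vectors we call *registers*. Each register has a level.

- There are *shared* registers $g,g_0,\dots,g_{N-1}$ of level $0$.
- There are $N$ *blocks*. Each has one register $h$ of level $0$ and three registers of each level $1,\dots,\ell$.

Indices of blocks and of the $g_k$ are taken modulo $N$.

Epoch $j$ uses block $j$, the shared registers, and a scale $\rho=\rho_j\ge25L^2$. For such a register $x$ of level $i$, put $\hat x=\rho^{-i}x$ and call $[x]=\langle w,\hat x\rangle$ its *reading*. Adding $\tau\hat x$ to $w$ changes this reading by $\tau\rho^{-2i}$. The epoch has three kinds of rods:

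- *Handles* $\hat x/\rho$, for $x$ in the block.
- *Couplings* $\hat x-\hat x'$, for $x$ in the block and $x'$ one level lower, and also $h-x'$ for shared $x'$.
- *Gear rods* $g_k/\gamma_k-g$, for $0\le k\le M$.

For now we ignore batteries. A *free move* adds $\sum_p\tau_pp$ at cost $\sum_p|\tau_p|$, and requires the rods used to have values in $[-\frac12,\frac12]$ at both ends. Free moves are reversible.

A register of level $i$ can be *set* from reading $0$ to any $\xi\in[0,\rho/2]$, or cleared again, at cost at most $2\rho^{2i+2}$. For a block register, one use of its handle does this. For a shared register $x'$, start with $[h]=0$, add
$$\xi(x'+h)=-\xi(h-x')+2\xi\rho\,(h/\rho),$$
and then clear $h$ with its handle. The total cost is $\xi+3\xi\rho\le2\rho^2$.

The next lemma composes many gears using few registers. Its recursion is modelled on the space-saving simulations of Savitch [13] and Bennett [5].

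**Lemma 5.** *Let $x,y$ be distinct registers of level $i\ge1$ in the block. Let $\gamma$ be a product of $2^{i-1}$ gears, and let $0\le\tau\le\rho^{2i}/10$. Suppose that all registers of lower level have reading zero and that*
$$0\le[y]\le\rho/2,\qquad\bigl|[y]/\gamma-[x]\bigr|\le0.1.$$
*Then free moves of total cost at most $9^i\rho^{2i}$ take $w$ to $w+\tau(\hat y/\gamma-\hat x)$. Throughout, $[x]$ stays within $0.1$ of its initial value.*

*Proof.* Let $\xi$ be the initial reading of $y$.

Suppose $i=1$, so that $\gamma=\gamma_k$. Set $[g_k]=\xi$ and $[g]=\xi/\gamma$. In one move, add
$$\frac\tau\gamma(\hat y-g_k)+\tau(g_k/\gamma-g)+\tau(g-\hat x)=\tau(\hat y/\gamma-\hat x).$$
Only $[x]$ and $[y]$ change, each by at most $0.1$. So the three rods have values in $[-0.2,0.2]$ at both ends. Now clear $g_k$ and $g$. The total cost is at most $8\rho^2+3\tau\le9\rho^2$.

Suppose $i\ge2$. Write $\gamma=\gamma'\gamma''$, where each factor is a product of $2^{i-2}$ gears. Set the three registers $x',v',y'$ of level $i-1$ to
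$$[x']=\xi/\gamma,\qquad[v']=\xi/\gamma'',\qquad[y']=\xi.$$
Put $\tau'=\tau/\lceil\rho^2\rceil\le\rho^{2i-2}/10$. Perform the following round $\lceil\rho^2\rceil$ times:

1. Add $\tau'(\hat v'/\gamma'-\hat x')$, by induction.
2. Add $(\tau'/\gamma')(\hat y'/\gamma''-\hat v')$, by induction.
3. Add $(\tau'/\gamma)(\hat y-\hat y')+\tau'(\hat x'-\hat x)$, in one move using two couplings.

These three vectors sum to $\tau'(\hat y/\gamma-\hat x)$. Hence every round starts with the same readings at level $i-1$.

We check that each item is allowed. Before item 1 we have $[v']/\gamma'=[x']$ and $0\le[v']\le\rho/2$. Item 1 leaves $[y']$ unchanged and changes $[v']$ by at most $0.1$, so the hypothesis of item 2 holds. At both ends of item 3, each of $x,y,x',y'$ has a reading within $0.1$ of its reading before the first round. So both couplings have values in $[-0.3,0.3]$. Only item 3 changes $[x]$, and its total change is at most $0.1$.

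Finally clear $x',v',y'$. The total cost is at most
$$2\lceil\rho^2\rceil\,9^{i-1}\rho^{2i-2}+2\tau+12\rho^{2i}\le(4\cdot9^{i-1}+13)\rho^{2i}\le9^i\rho^{2i}.\qquad∎$$

#### Step 3: the epochs

We construct a play in which every move has cost at most $D/2$.

Fix two registers $x,y$ of level $\ell$ in each block. An epoch starts with $[x]=[y]=10L$ and all other registers zero. Assume $\rho\le\lambda^{2^M}$. The battery of the epoch is $\beta=\hat x/L$.

While $[y]<\rho/2$, choose an integer $m\ge0$ such that $\gamma=\lambda^m$ satisfies
$$10L\le[y]/\gamma<10L\lambda=10L+0.1.$$
Then $\gamma<\rho$, so $m<2^M$. Apply Lemma 5 with $i=\ell$ and $\tau=\rho^{2\ell}/10$. The resulting free moves have total cost at most $9^\ell\rho^{2\ell}=L\tau/2$.

Distribute the vector $L\tau\beta=\tau\hat x$ among these free moves in proportion to their costs. The accumulated additions change any rod value by at most $0.1$, and $[x]$ stays within $0.2$ of $10L$. We thus obtain moves of the form (4), each with cost at most $D/2$.

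The addition cancels the term $-\tau\hat x$ in Lemma 5. So the only net effect is to increase $[y]$ by $1/(10\gamma)\ge1/(10\rho)$. After finitely many repetitions we have $[y]\ge\rho/2$. The epoch then ends at a point $w$ supported on block $j$, with $\|w\|\ge\rho_j^{\ell+1}/2$.

Define $\rho_{j+1}$ by requiring the starting point $w'$ of the next epoch to have norm $6\|w\|$. Then
$$\rho_{j+1}^\ell=\frac{6\|w\|}{10\sqrt2L}\ge\frac{\rho_j^{\ell+1}}{5L}\ge\rho_j^{\ell+1/2}. \tag{6}$$

To reach $w'$, follow the two segments $w\to2w+w'/3\to w'$. Since $w\perp w'$, the value of the first segment's direction vector grows along it from $\|w\|^2$ to $6\|w\|^2$. For the second segment it grows from $4\|w\|^2$ to $24\|w\|^2$. As $(11/9)^9>6$, each segment can be traversed in nine moves of cost zero, using nine batteries parallel to it. These 18 batteries have norm at most $1$, and each has at most four nonzero coordinates.

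Start from $\rho_0=25L^2$ and stop at the first $E$ with $\rho_E>\lambda^{2^M}$. By (6), $\log\rho_j\ge(1+\frac1{2\ell})^j$, so $E=O(M\ell)$. The play starts at norm $\exp(O(\ell^2))$ and ends at norm greater than $\lambda^{2^M}$.

#### Step 4: merging vectors

The play uses many vectors, but most registers are zero at any given time. We exploit this by replacing each rod or battery $v$ by a vector $v^*$, as follows.

- *Gear rods.* Replace $g_k/\gamma_k-g$ by $\sum_{k'}g_{k'}/\gamma_{k'}-g$, where the sum is over $0\le k'\le M$ with $\lfloor k'/N\rfloor=\lfloor k/N\rfloor$.
- *Other rods and batteries.* First replace any $g_k$ by $g_0+\dots+g_{N-1}$. Each epoch now has the same $O(\ell)$ types of vector. In epoch $j$, a vector of a given type has the form $a+a_j$. Here $a$ is supported on the shared registers and depends only on the type, while $a_j$ is supported on blocks $j$ and $j+1$. Replace it by $a+\sum_{j'}a_{j'}$, where the sum is over epochs $j'\equiv j\pmod2$ with $\lfloor j'/N\rfloor=\lfloor j/N\rfloor$.

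During epoch $j$ and the transition after it, all blocks other than $j$ and $j+1$ vanish. Since $N$ is even, the terms $a_{j'}$ with $j'\ne j$ are supported on those vanishing blocks. Also, whenever a rod involving $g_k$ is used, the other registers among $g_0,\dots,g_{N-1}$ vanish.

So whenever a move uses $v$, the difference $v^*-v$ is supported on registers that vanish at both ends of the move. In particular $v^*$ and $v$ have the same values there. The sum of the absolute values of the coordinates of $v^*-v$ is at most $3N$.

Add one more rod $9Nx$ for every register $x$. Replacing each $v$ by $v^*$ in a move changes the displacement by a vector of $\ell_1$-norm at most $3N\cdot\frac32D$. We cancel this error with the new rods, at cost at most $D/2$. The new rods that are needed have value zero at both ends. The total cost is then at most $D$, so the same sequence of points is a play for the new system.

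The number of rods and batteries is now
$$O\bigl(\ell\lceil E/N\rceil+\lceil M/N\rceil+N\ell\bigr)=O(\ell^{3/2}M^{1/2}).$$
Lemma 4 applies with $\log U=O(\ell^2)$. It yields a stream on $O(\ell^{3/2}M^{1/2})$ inputs, with all $\alpha_t\in[0.09,1]$, whose final iterate $f$ satisfies
$$\sum_t\alpha_t\ge\|f\|\ge\lambda^{2^M}\ge\exp\bigl(2^M/(200L)\bigr).$$
Given $n$, choose the largest $\ell$ for which the bound on the number of inputs is at most $n$. Then $M=\Omega(n^2/\log^3n)$ and $\log L=O(\log M)$, which proves the theorem. ∎

### Proof of Theorem 3

For $s>-1$, Theorem 1 gives $\sum_t\|f_t-f_{t-1}\|<\infty$, so the iterates converge. For $s\le-1$, Example 2 shows that they need not converge.

Suppose that a recurring example had limiting margin $u\in(s,1)$. At its occurrences we would have $\alpha_t\to1-u>0$, contradicting summability.

If no limiting margin equals $s$, then each is either below $s$ or at least $1$. The terms of $\hat R_{\phi_s}$ of the first kind are constant near $f_\infty$. Those of the second kind attain their minimum value $0$ at $f_\infty$. Hence $f_\infty$ is a local minimizer. ∎

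### Proof of Theorem 4

(a) Let $d=\dim\mathcal H_{\mathcal K}$, fix $\eta>0$, and put $k_0=1$. For $i=0,\dots,d$ in turn, choose $\delta_i>0$ so that the following event has probability at least $1-\eta/(d+1)$: every nonzero principal minor of the kernel matrix of $k_i$ consecutive inputs is at least $\delta_i$. Then choose an integer
$$k_{i+1}\ge\max\bigl\{k_i,\ 4\cdot9^d/(\theta\delta_i\eta)\bigr\}.$$
Call a time $t\ge k_{d+1}$ *good* if these events hold for all the windows $(t-k_i,t]$ with $0\le i\le d$, and *bad* otherwise. This does not depend on the labels. By the ergodic theorem, the bad times almost surely have density at most $\eta$.

Let $t$ be good, and let $V_i$ be the span of the update vectors in $(t-k_i,t]$. Since $V_0\subseteq\dots\subseteq V_{d+1}$, we have $V_i=V_{i+1}$ for some $i\le d$. Let $P$ project onto this space. Lemma 1, applied to the shorter window with $\varepsilon=0$, gives $\|Pf_t\|^2\le4\cdot9^d/\delta_i$. All update vectors in the longer window lie in $V_i$, so (2) gives
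$$\theta\,(A_t-A_{t-k_{i+1}})\le\|f_t\|^2-\|f_{t-k_{i+1}}\|^2\le\|Pf_t\|^2\le\theta\eta\,k_{i+1}.$$

Now walk backwards from $T$, jumping over such a window at a good time and taking one step at a bad time. Since $\alpha_t\le2$, this yields
$$A_T\le\eta T+2\,\#\{\text{bad times}\le T\}+2k_{d+1}$$
for every label sequence. Letting $T\to\infty$ and then $\eta\to0$ along a sequence proves (a).

(b) Put $\omega(\eta)=\sup_f\mathbb P[\,1-\eta\le|f(X_1)|\le1\,]$. We claim that $\omega(\eta)\to0$ as $\eta\to0$. Otherwise there are $c>0$ and $F_k\in\mathcal H_{\mathcal K}$ with $\mathbb P[1-1/k\le|F_k(X_1)|\le1]\ge c$ for all $k$.

Along a subsequence, $\langle F_k,z\rangle$ converges in $[-\infty,\infty]$ for every $z$. This is clear if $(F_k)$ has a bounded subsequence. If not, arrange that $F_k/\|F_k\|\to e$. This settles every $z\not\perp e$, and induction on the dimension handles $e^\perp$.

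The vectors $z$ with a finite limit form a subspace, on which the limit equals $\langle F,z\rangle$ for some $F\in\mathcal H_{\mathcal K}$. The reverse Fatou lemma gives $\mathbb P[|F(X_1)|=1]\ge c$. This contradicts the hypothesis for $F$ or $-F$, and the claim follows.

For $\eta<1$, the conditional probability of $0<\alpha_t\le\eta$, given the earlier inputs and labels, is at most $\omega(\eta)$. By the strong law for bounded martingale differences, there are at most $(\omega(\eta)+o(1))T$ such rounds up to time $T$. By (a), there are at most $A_T/\eta=o(T)$ other updates. Letting $\eta\to0$ completes the proof. ∎

## References

[1] R. Aharoni, P. Duchet, and B. Wajnryb. Successive projections on hyperplanes. *Journal of Mathematical Analysis and Applications*, 103:134–138, 1984.

[2] E. Amaldi and R. Hauser. Boundedness theorems for the relaxation method. *Mathematics of Operations Research*, 30(4):939–955, 2005.

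[3] H. H. Bauschke and T. T. Tung. On a result by Meshulam. arXiv:2506.22553, 2025.

[4] H. H. Bauschke and T. T. Tung. The Güntürk-Thao theorem revisited: polyhedral cones and limiting examples. arXiv:2601.07002, 2026.

[5] C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM Journal on Computing*, 18(4):766–776, 1989.

[6] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society*, 26:229–235, 1970.

[7] X. Chen, X. Liang, and L. Jian. Kernel learning with non-convex ramp loss. Preprint.

[8] R. Collobert, F. Sinz, J. Weston, and L. Bottou. Trading convexity for scalability. In *Proceedings of the 23rd International Conference on Machine Learning*, pages 201–208, 2006.

[9] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7:551–585, 2006.

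[10] C. S. Güntürk and N. T. Thao. Unrestricted (random) products of projections in Hilbert space: regularity, absolute convergence of trajectories and statistics of displacements. *Pure and Applied Functional Analysis*, 2023.

[11] B. Kirchheim, E. Kopecká, and S. Müller. Do projections stay close together? *Journal of Mathematical Analysis and Applications*, 350:859–871, 2009.

[12] R. Meshulam. On products of projections. *Discrete Mathematics*, 154:307–310, 1996.

[13] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2):177–192, 1970.

[14] V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 6:301–311, 1997.

[15] I. Steinwart. Sparseness of support vector machines. *Journal of Machine Learning Research*, 4:1071–1105, 2003.

[16] What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.
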